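# Black-Box Counterfactuals That Are Sparse, Plausible and Robust on Average over Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation should change few features, lead to a realistic instance, and vary little when the input varies little. Global counterfactuals are perfectly robust but can be long. Nearest counterfactuals are short but can be very unstable.

This paper gives a randomised explainer that meets all three demands on average, for any classifier on independent finite-valued features. It uses the classifier only as a black box. Suppose that there are $n$ uniform Boolean features and that a different decision has probability at least $p$. The explainer makes $\mathrm{poly}(n,1/\varepsilon)/p$ expected calls, always changes the decision, and is plausible up to error $\varepsilon$. It changes $O(\sqrt{n\log(2/p)})$ features on average. Resampling a random feature of a random input moves its output distribution by only $O(\log(2/p)\log^{3/2}n)$ in expected earth mover's distance. The best published bound we know of is of order $\sqrt n$, even for balanced classifiers.

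We also determine the worst-case trade-off between local and global counterfactuals. If explanations must be within a factor $\alpha\le n/8$ of the shortest in expectation, the best Lipschitz constant achievable for all classifiers is $\Theta(n/\alpha+\sqrt n)$.

## 1 Introduction

A counterfactual tells a person how a decision could have been different. For instance, a rejected applicant may learn that a longer contract and a smaller debt would have secured a loan. Such advice should be *sparse* and *plausible*. It should also be *robust*: an almost identical applicant should not be told something entirely different.

Amgoud and Cooper [1] classify counterfactual explainers by axioms and identify five types, some local and some global. They observe that the trade-offs between the two groups are not well understood, and they leave robustness for future work. These questions are linked. Their Equivalence axiom, which gives every member of a class the same explanations, is robustness in its strongest form. How much of it can a local explainer keep?

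For arbitrary classifiers, the known answers are mostly negative. Deterministic explainers that provide recourse can be forced to jump [2]. Returning all near-optimal counterfactuals gives a weak guarantee, but the output can be exponentially large [3]. Sparse counterfactuals can be found efficiently under independent features [4]. However, the only robustness bound that this implies is the length of the explanations themselves.

The paper makes three contributions.

1. It determines the *worst-case trade-off* between proximity and stability up to a constant factor, even for explainers that return a distribution over counterfactuals (Theorem 1).
2. It proves *average-case impossibility theorems* (Theorem 2). In particular, approximately nearest counterfactuals can have instability of order $\sqrt n$ on a balanced classifier.
3. Its main result is a *possibility theorem with an algorithm* (Theorems 3 and 4). Under independent features, one black-box explainer is valid, plausible, sparse and robust on average. For a balanced classifier on uniform Boolean features, it runs in expected polynomial time and returns explanations of mean size $O(\sqrt n)$. A change of one feature moves their distribution by $O(\log^{3/2}n)$ on average.

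Section 2 gives the background. Section 3 states the axioms and the negative results. Section 4 defines the explainer, Section 5 discusses related work, and Section 6 gives the algorithm. All proofs are in the appendix.

## 2 Background

We use the setting of [1]. There are $n$ features with finite domains. An *instance* is a set of literals giving one value to each feature, and a *classifier* $\kappa$ maps instances onto at least two classes. We write $d$ for Hamming distance.

Fix a class $c$ to be explained, and let $A=\{y:\kappa(y)\ne c\}$. For $x\notin A$, each $y\in A$ determines:

- a *credulous sufficient reason* $y\setminus x$, of size $d(x,y)$;
- a *global sufficient reason*, namely $y$ itself;
- on Boolean domains, a *sceptical necessary reason* $x\setminus y$.

We therefore describe explanations by the instance $y$.

**Definition 1.** A *weighted explainer* $\mathbf L$ assigns to each $x\notin A$ a probability distribution $\mathbf L(x)$ on $A$.

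The reasons $y\setminus x$, for $y$ in the support, always satisfy the axioms Success, Novelty and Weak Validity of [1]. The definition covers single answers, weighted lists and randomised algorithms.

We compare answers by the *earth mover's distance* $W(\lambda,\lambda')$, the minimum of $\mathbb E\,d(Y,Y')$ over couplings of $\lambda$ and $\lambda'$. Equivalently, it is the maximum of $\int\psi\,d\lambda-\int\psi\,d\lambda'$ over 1-Lipschitz functions $\psi$.

**Example 1.** On $\{-1,1\}^n$, let $A$ consist of the two constant instances. For $n\ge3$, any choice of a single nearest counterfactual jumps by $n$ between some neighbouring inputs. Now return the all-ones instance with probability equal to the fraction of ones in $x$, and the other instance otherwise. Neighbouring inputs have answers at distance $W=1$, and the expected size is at most twice the minimum.

A *population* is a product distribution $\mu$ on instances. Throughout, $X\sim\mu$, and $X^i$ is $X$ with feature $i$ independently resampled. Given $X$, the output $Y$ has law $\mathbf L(X)$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

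## 3 Axiomatic Framework

Table 1 gives quantitative forms of properties discussed informally in [1]. The first two concern every instance, and the last three concern the population.

| Axiom | Requirement |
|---|---|
| $\alpha$-Proximity | $\mathbb E_{y\sim\mathbf L(x)}d(x,y)\le\alpha\,d(x,A)$ for all $x\notin A$ |
| $\beta$-Stability | $W(\mathbf L(x),\mathbf L(x'))\le\beta\,d(x,x')$ for all $x,x'\notin A$ |
| $s$-Sparsity | $\mathbb E[d(X,Y)\,\mathbf 1_{X\notin A}]\le s$ |
| $\rho$-Robustness | $\frac1n\sum_i\mathbb E[W(\mathbf L(X),\mathbf L(X^i))\,\mathbf 1_{X,X^i\notin A}]\le\rho$ |
| $\varepsilon$-Plausibility | $\Pr(X\notin A,\ Y\in S)\le\mu(S\mid A)+\varepsilon$ for every set $S$ |

*Table 1: Axioms for a weighted explainer.*

Dividing the population bounds by $1-\mu(A)$ gives bounds conditional on $X$ having class $c$. Plausibility prevents the explainer from sending many people to instances that are rare within $A$. The case $\beta=0$ is Equivalence for the global reasons $y$.

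By the triangle inequality, $s$-Sparsity implies $(2s+1)$-Robustness. This bound allows the explanation to be replaced completely whenever one feature changes.

We first settle the worst case. Let $\beta(n,\alpha)$ be the least $\beta$ such that every class of every classifier on $n$ Boolean features has an explainer satisfying $\alpha$-Proximity and $\beta$-Stability.

**Theorem 1.** *For $n\ge64$ and $1\le\alpha\le n/8$,*
$$\beta(n,\alpha)=\Theta\big(n/\alpha+\sqrt n\big).$$
*The upper bound holds for all finite domains. It is attained by mixing one nearest counterfactual with one global counterfactual.*

Thus longer lists cannot improve the order of the worst-case guarantee. Averaging over a population does not by itself remove the conflict.

**Theorem 2.** *Let $\mu$ be uniform on $\{-1,1\}^n$, with $n$ sufficiently large. Each statement below holds for some classifier and every explainer satisfying $\rho$-Robustness on it.*

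1. *Given $1\le\alpha\le\sqrt n/24$: we have $\mu(A)\in[1/4,3/4]$, and $\alpha$-Proximity forces $\rho\gtrsim\sqrt n/\alpha$.*
2. *Given an integer $3\le R\le n$: we have $\ln(1/\mu(A))\le R\ln(n+1)$, and $(n/4)$-Sparsity forces $\rho\ge R/8$.*
3. *Returning only subset-minimal credulous sufficient reasons forces $\rho\ge n/240$.*

**In summary,** a general positive result cannot promise nearly shortest explanations for each individual. Its robustness bound must also grow with $\log(1/\mu(A))$.

## 4 A Robust Explainer

Let $\mu$ be uniform on $\{-1,1\}^n$. Other populations are treated in Section 6.

The explainer regards $x$ as the sign vector of the endpoint of a Brownian path. It replays that path while steering it towards $A$. Put $\sigma_t=\sqrt{1-t}$, let $G$ be a standard Gaussian vector, and define for $t<1$
$$F(t,z)=\frac{\Pr(\operatorname{sgn}(z+\sigma_tG)\in A)}{\mu(A)},\qquad u(t,z)=\nabla_z\ln F(t,z).$$

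**Definition 2.** Given $x$, let $B$ be a Brownian motion in $\mathbb R^n$ conditioned on $\operatorname{sgn}B_1=x$, and solve
$$Z_t=B_t+\int_0^tu(s,Z_s)\,ds.\tag{1}$$
Then $\mathbf L^*(x)$ is the law of $\operatorname{sgn}Z_1$.

The drift $u$ is Föllmer's [5, 6]. The definition also makes sense for $x\in A$, and the next theorem averages over all inputs.

**Theorem 3.** *Let $A\subseteq\{-1,1\}^n$ be nonempty and let $K=\ln(1/\mu(A))$. For uniform $X$ and $Y\sim\mathbf L^*(X)$:*

1. *$Y$ is uniform on $A$;*
2. $\mathbb E\,d(X,Y)\lesssim\sqrt{nK}$;
3. $\frac1n\sum_i\mathbb E\,W(\mathbf L^*(X),\mathbf L^*(X^i))\lesssim(1+K)\log^{3/2}(2n)$.

The new part is item 3. By Theorem 2(2), its dependence on $K$ cannot be improved by more than a power of $\log n$.

Here is the idea. We compare the process with one that ignores feature $i$. Driving both with the same noise could amplify their difference at every scale. We instead compare the likelihoods that they assign to the same path.

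When the remaining noise has size $\sigma$, the two laws are at Hellinger distance about $1/\sqrt{n\sigma}$ for a typical $i$, up to logarithmic factors and factors depending on $K$. A Lipschitz function of the output has only about $\sqrt{n\sigma}$ left to move. These quantities cancel, and the contributions of the $O(\log n)$ scales add.

**In summary,** once size is measured over the population, explanations can be far more stable than they are long, whatever the classifier.

## 5 Related Work

### 5.1 Counterfactuals and robustness

Fokkema, de Heide and van Erven [2] prove that recourse and continuity are incompatible for deterministic attributions. Example 1 shows why a single jump gives no lower bound for weighted explainers. Leofante and Potyka [3] use sets of counterfactuals. They prove weak robustness for the exhaustive set and evaluate small sets experimentally.

Counterfactuals have been defined through transport [7] and generated by guided diffusion [8]. Our contribution to these approaches is a robustness guarantee without any regularity assumption on the classifier. The use of average earth mover's distance follows Varma and Yoshida [9].

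### 5.2 Transport on product spaces

The closest algorithmic result is by Etesami, Mahloujifar and Mahmoody [4]. For sets of constant measure in a product space, they move most points into the set with $O(\sqrt n)$ changes in polynomial time. Boczkowski and Shinkar [10] obtain bijections onto arbitrary halves of the cube with average stretch $O(\sqrt n)$, by bounding displacement and applying the triangle inequality. Their maps are deterministic, whereas our result concerns distributions.

Mikulincer and Shenfeld [11] study contraction of the Föllmer map under structural assumptions on the target, such as log-concavity. Here the target is an arbitrary union of orthants.

Several ingredients of our proofs are borrowed. The erasure identity in Proposition 2 is the area theorem of coding theory [12]. The discretisation follows the change-of-measure analysis of diffusion samplers [13]. The balancing argument behind the $\sqrt n$ lower bound in Theorem 1 adapts one used for Lipschitz extension and 0-extension [14, 15].

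## 6 Computational Complexity

The drift is a conditional mean, so it can be estimated by calling the classifier. We count real arithmetic and Gaussian sampling at unit cost.

**Definition 3.** Let $p\le\mu(A)$ and $0<\varepsilon<1/2$. Set
$$\tau=\varepsilon/n,\qquad T=1-\tau^2,\qquad M=\lceil n/(\varepsilon^2\tau^4)\rceil,\qquad s_k=kT/M.$$
On input $x\in\{-1,1\}^n$, the *sampling explainer* proceeds as follows.

1. Draw $B_1=(x_j|G_j|)_j$, and sample the Brownian bridge to $B_1$ at the times $s_k$. Set $z=0$.
2. For $k=0,\dots,M-1$, draw fresh Gaussian vectors $G$ until $M$ of them satisfy $\operatorname{sgn}(z+\sigma_{s_k}G)\in A$. Let $\hat u$ be their mean divided by $\sigma_{s_k}$. Add $\hat u\,T/M+B_{s_{k+1}}-B_{s_k}$ to $z$.
3. Return $\operatorname{sgn}z$ if it lies in $A$. If it does not, or as soon as step 2 exceeds $M^2/(p\varepsilon)$ calls, sample uniform instances until one lies in $A$ and return it.

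For other features, we encode each value by $b$ uniform bits, run this procedure on a random encoding of $x$, and decode the result.

**Theorem 4 (main result).** *Suppose that the $n$ features are independent and that all their value probabilities are positive multiples of $2^{-b}$. Let $\kappa$ be any classifier with $\mu(A)\ge p$, and let $0<\varepsilon<1/2$. Given these probabilities, $p$, $\varepsilon$ and black-box access to $\kappa$, a randomised algorithm using $\mathrm{poly}(n,b,1/\varepsilon)/p$ expected calls and operations satisfies:*

- *Success, Novelty and Weak Validity on every input;*
- *$\varepsilon$-Plausibility;*
- *$s$-Sparsity with $s\lesssim\sqrt{nb\ln(2/p)}$;*
- *$\rho$-Robustness with $\rho\lesssim b\ln(2/p)\log^{3/2}(2nb)$.*

Uniform Boolean features correspond to $b=1$. We assume that each feature's cumulative probabilities are stored in a table, so encoding and decoding use binary search.

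## 7 Conclusion

In the worst case, proximity and stability trade off as $n/\alpha+\sqrt n$. On average over independent features, a black-box explainer can be sparse, plausible and polylogarithmically robust, provided that a different decision is not too rare.

The positive result has three limitations beyond independence and averaging. It compares output distributions, and does not say that two runs with a common random seed are close. Its size bound is relative to the population, not to an individual's shortest explanation; Theorem 2(1) shows that the latter is impossible. Finally, the polynomial has high degree. An efficient common-seed version and an extension to dependent features are natural next questions.

## Appendix A. Proofs of Properties

We allow any function $g:\{-1,1\}^n\to[0,1]$ with mean $e^{-K}>0$ in place of $\mathbf 1_A$. Thus
$$F(t,z)=e^K\,\mathbb E\,g(\operatorname{sgn}(z+\sigma_tG)).$$
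Since $X$ is uniform, $B$ is now an unconditioned Brownian motion. We have $X=\operatorname{sgn}B_1$ and $Y=\operatorname{sgn}Z_1$. Write $u_t=u(t,Z_t)$, and let $D$ denote relative entropy.

The following facts are standard [5, 6].

**Property 1.** *Equation (1) has a unique strong solution on $[0,1)$, which extends continuously to time 1. Moreover:*

- *(a) The law of $Z$ has density $e^Kg(\operatorname{sgn}Z_1)$ with respect to Wiener measure. Its restriction to $[0,t]$ has density $F(t,Z_t)$.*
- *(b) $\mathbb E\int_0^t|u_s|^2ds=2\,\mathbb E\ln F(t,Z_t)\le2K$.*
- *(c) The process $u_t=\sigma_t^{-2}\,\mathbb E[Z_1-Z_t\mid Z_t]$ is a martingale on $[0,1)$.*
- *(d) For any adapted drift $v$, the relative entropy of $B+\int v$ on $[0,t]$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^t|v_s|^2ds$.*

**Property 2.**

- *(a) Any function of $Z$ that is unchanged by negating individual coordinate paths has the same law as under Wiener measure. In particular, the variables $\Phi(-|Z_{t,j}|/\sigma_t)$ are independent, with mean $\arcsin(\sigma_t)/\pi\le\sigma_t/2$. Here $\Phi$ is the normal distribution function.*
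- *(b) $\big\||u_t|^2\big\|_{L^2}\lesssim(1+K)/\sigma_t^2$.*

*Proof.* (a) The density in Property 1(a) averages to 1 over the $2^n$ reflections. For $t>0$, the stated mean is the probability that a Brownian motion has different signs at times $t$ and 1. For $t=0$ it is $1/2$.

(b) The vector $\sigma_tu(t,z)$ is the mean of a probability measure whose density with respect to the standard Gaussian is at most $e^K/F(t,z)$. Jensen's inequality gives
$$e^{\langle a,\sigma_tu\rangle}\le e^{|a|^2/2}\,e^K/F\quad\text{for every }a.$$
Taking $a=\sigma_tu$ yields
$$\sigma_t^2|u|^2\le2\big(K+\ln(1/F)\big).\tag{2}$$
Since $\mathbb E[1/F(t,Z_t)]=1$, we have $\Pr(\ln(1/F)>r)\le e^{-r}$. The claim follows. ∎

Inequality (2) also shows that the smooth function $u$ has at most linear growth in $z$, uniformly for $t\le T<1$.

Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $H$ is a metric, satisfies $\mathrm{TV}\le H\le\sqrt D$, and has a square that is subadditive over products. Suppose that $P,Q$ are laws of $(\xi,x)$ under which the coordinates $x_j$ are independent given $\xi$. Passing through the law $P(d\xi)Q(dx\mid\xi)$ gives
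$$H(P,Q)^2\le2D(P_\xi\|Q_\xi)+2\,\mathbb E_P\sum_jH\big(P_{x_j\mid\xi},Q_{x_j\mid\xi}\big)^2.\tag{3}$$

**Property 3.** *Let $h(r,r')$ be the Hellinger distance between Bernoulli laws with parameters $\Phi(r)$ and $\Phi(r')$. Then*
$$h(r,r')^2\lesssim\frac{(r-r')^2}{1+r^2},\qquad |\Phi(r)-\Phi(r')|\le2\sqrt{\Phi(-|r|)}\,h(r,r')+h(r,r')^2.$$

*Proof.* The curve $(\sqrt\Phi,\sqrt{1-\Phi})$ has speed
$$\frac{\Phi'}{2\sqrt{\Phi(1-\Phi)}}\lesssim\frac1{1+|r|}.$$
This gives the first bound when $|r-r'|\le(1+|r|)/2$. Otherwise use $h^2\le2$.

For the second bound, assume by symmetry that $r\le0$. Apply $|a-a'|=|\sqrt a-\sqrt{a'}|(\sqrt a+\sqrt{a'})$ with $a=\Phi(r)$ and $a'=\Phi(r')$. ∎

## Appendix B. Proofs of Propositions

Set $t_\ell=1-4^{-\ell}$ and abbreviate $\sigma_{t_\ell}=2^{-\ell}$ to $\sigma_\ell$. Define the *forecast*
$$Y^{(\ell)}=\operatorname{sgn}(Z_{t_\ell}+B_1-B_{t_\ell}).$$
This is the output obtained if steering stops at time $t_\ell$. We have $Y^{(0)}=X$, and $Y^{(\ell)}\to Y$ almost surely.

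**Proposition 1.**

- *(a) For $m\ge0$, $\ \mathbb E\,d(Y^{(m)},Y)\lesssim\sqrt{n\sigma_mK}+K$.*
- *(b) If $\ell\ge1$ and $n\sigma_\ell\ge1+K$, then $\mathbb E\,d(Y^{(\ell)},Y^{(\ell-1)})^2\lesssim n\sigma_\ell(1+K)$.*

*Both statements remain true if $n$ is only an upper bound on the dimension.*

*Proof.* Put
$$\theta=\int_{t_{\ell-1}}^{t_\ell}u_s\,ds,\qquad U_\ell=\int_{t_{\ell-1}}^{t_\ell}|u_s|^2ds,\qquad N_\ell=\sum_j\Phi(-|Z_{t_\ell,j}|/\sigma_\ell).$$
Then $|\theta|^2\le3\sigma_\ell^2U_\ell$. Given the path up to $t_\ell$, the distance $d(Y^{(\ell)},Y^{(\ell-1)})$ is a sum of independent Bernoulli variables. By Property 3 and Cauchy–Schwarz, its conditional mean is
$$S_\ell=\sum_j\left|\Phi\Big(\frac{Z_{t_\ell,j}}{\sigma_\ell}\Big)-\Phi\Big(\frac{Z_{t_\ell,j}-\theta_j}{\sigma_\ell}\Big)\right|\lesssim\sqrt{N_\ell U_\ell}+U_\ell.$$
We have $\mathbb EN_\ell\le n\sigma_\ell/2$ and $\sum_\ell\mathbb EU_\ell\le2K$. Summing over $\ell>m$ and using Cauchy–Schwarz proves (a).

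For (b), Property 2 gives $\|N_\ell\|_2\lesssim n\sigma_\ell$ and
$$\|U_\ell\|_2\lesssim(1+K)\int_{t_{\ell-1}}^{t_\ell}\sigma_s^{-2}ds\lesssim1+K.$$
The required second moment is at most $\mathbb ES_\ell+\mathbb ES_\ell^2\lesssim n\sigma_\ell(1+K)$. ∎

Next we measure the effect of one feature on the steering of the others. Fix $i$. Let $g'$ be the average of $g$ over coordinate $i$, and let $F',u'$ be the corresponding functions in dimension $n-1$. The functions $g$ and $g'$ have the same mean. Define
$$\Delta_s=u_{-i}(s,Z_s)-u'(s,Z_{s,-i}),$$
$$\delta_i(t)=\mathbb E\int_0^t|\Delta_s|^2ds,\qquad \eta_i=\mathbb E\int_0^1\sigma_s|\Delta_s|^2ds.$$
Clearly $\delta_i(t)\le\eta_i/\sigma_t$.

**Proposition 2.** $\sum_i\eta_i\le\pi K$.

*Proof.* By Property 1(a), $Z_{-i}$ has the law of the process associated with $g'$. Also, $F'(t,\cdot)$ is the average of $F(t,\cdot)$ over $z_i\sim N(0,t)$. Hence $u'(t,Z_{t,-i})=\mathbb E[u_{t,-i}\mid Z_{t,-i}]$. Orthogonality and Property 1(b) give
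$$\delta_i(t)=\mathbb E\int_0^t|u_{s,-i}|^2ds-2\,\mathbb E\ln F'(t,Z_{t,-i}).\tag{4}$$
Consequently,
$$\delta_i(t)\le2\,\mathbb E\ln\frac{F(t,Z_t)}{F'(t,Z_{t,-i})}=2\,\mathbb E\,D\big(\mathrm{law}(Z_{t,i}\mid Z_{t,-i})\,\|\,N(0,t)\big).$$

Given $Y$, the coordinates $Z_{t,j}$ are independent, with densities $2\Phi(Y_jz/\sigma_t)$ relative to $N(0,t)$. The two possible densities have a common part of mass
$$e(\sigma_t)=\tfrac2\pi\arcsin\sigma_t.$$
Thus $Z_{t,-i}$ can be generated from a copy of $Y_{-i}$ in which each coordinate is independently erased with probability $e(\sigma_t)$.

Let $k_i(r)$ be the expected relative entropy, with respect to a uniform bit, of $Y_i$ given a random subset of the other coordinates, each revealed with probability $r$. Data processing and convexity give
$$\delta_i(t)\le2k_i(1-e(\sigma_t)).$$

Now reveal all coordinates of $Y$ at independent uniform times in $[0,1]$. The chain rule gives
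$$\sum_i\int_0^1k_i(r)\,dr=D(\mathrm{law}(Y)\|\mu)\le K.$$
Finally, Fubini's theorem and $e'\ge2/\pi$ yield
$$\eta_i=\int_0^1\delta_i(1-\sigma^2)\,d\sigma\le\pi\int_0^1k_i(r)\,dr.$$
Summing over $i$ completes the proof. ∎

The next proposition lets errors at different scales add.

**Proposition 3.** *Let $P,P'$ be probability measures on a space with filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_m$, and suppose that they agree on $\mathcal G_0$. Let $H_\ell$ be their Hellinger distance on $\mathcal G_\ell$. For bounded adapted sequences $V,V'$ with $V_0=V'_0$,*
$$|\mathbb E_PV_m-\mathbb E_{P'}V'_m|\le2\sum_{\ell=1}^m\Big(\mathbb E_P|V_\ell-V'_\ell|+H_\ell\|V_\ell-V_{\ell-1}\|_{L^2(P)}+H_\ell\|V'_\ell-V'_{\ell-1}\|_{L^2(P')}\Big).$$

*Proof.* Fix $\ell$. Let $I,I'$ be the two increments, and let $q,q'$ be densities of $P,P'$ on $\mathcal G_\ell$ with respect to a common measure. Then
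$$\int Iq-\int I'q'=\int(I-I')\min(q,q')+\int I(q-q')_+-\int I'(q'-q)_+.$$
The first term has absolute value at most $\mathbb E_P|V_\ell-V'_\ell|+\mathbb E_P|V_{\ell-1}-V'_{\ell-1}|$.

Since $(q-q')_+\le2\sqrt q\,|\sqrt q-\sqrt{q'}|$, the second has absolute value at most $2H_\ell\|I\|_{L^2(P)}$. The third is symmetric. Sum over $\ell$. ∎

## Appendix C. Proofs of Theorems

### Proof of Theorem 1

*Upper bound.* For $\alpha<2$, return a nearest counterfactual and use $W\le n$.

For $\alpha\ge2$, fix $y^*\in A$ and put $R=\max(\sqrt n,\,n/(\alpha-1))$. Write $r(x)=d(x,A)$. Return $y^*$ with probability $\min(1,r(x)/R)$, and a nearest counterfactual otherwise. The expected size is at most $r+nr/R\le\alpha r$.

Couple the choices at $x$ and $x'$ using one uniform variable, and let $k=d(x,x')\ge1$. The two runs choose different branches with probability at most $k/R$. If both choose nearest counterfactuals, then $r(x),r(x')<R$, so the outputs are within $2R+k$. Hence $W\le k(n/R+2R+1)$, as required.

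*Lower bound.* Let $C$ be a set whose distinct points are at distance at least $R\ge3$. The unit balls around its points are disjoint, so $\mu(C)\le1/(n+1)$ for uniform $\mu$.

Let $e_i(x)$ be the probability that the explainer changes feature $i$ of $x$, and let $\chi(x)$ be the probability that its output is outside $C$. Suppose that $x,x'\notin A$ differ only at $i$. If both outputs preserve feature $i$ and lie in $C$, they are distinct points of $C$. Therefore
$$W(\mathbf L(x),\mathbf L(x'))\ge R\big(1-e_i(x)-e_i(x')-\chi(x)-\chi(x')\big).\tag{5}$$

Take $A=C$, so that $\chi=0$. Average (5) over all edges of the cube, counting edges that meet $A$ as zero. Under $(n/4)$-Sparsity, this gives
$$\text{mean of }W\text{ over edges}\ \ge\ R\Big(1-\frac2{n+1}-\frac12\Big)\ \ge\ \frac R4.\tag{6}$$

Choose $C$ maximal, so that $d(x,C)<R$ for every $x$. If $R=\lfloor n/(4\alpha)\rfloor\ge3$, Proximity implies $(n/4)$-Sparsity. Thus $\beta\ge R/4\gtrsim n/\alpha$. If instead this integer is below 3, then $n/\alpha<12$, and the next bound suffices.

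Now take $R=\lfloor\sqrt n/2\rfloor$, and suppose that $\beta<R/4$. Every $x\notin A$ is within distance $R$ of some $x_0$ with $d(x_0,A)=1$. By Proximity at $x_0$ and Stability, the expected size at $x$ is at most
$$\alpha+(\beta+1)R\le n/8+n/16+\sqrt n/2\le n/4.$$
Then (6) gives $\beta\ge R/4$, a contradiction. ∎

### Proof of Theorem 2

Resampling a bit flips it with probability $1/2$. Hence $\rho$ is at least half the edge mean used above.

(1) Let $R=\lfloor\sqrt n/(8\alpha)\rfloor\ge3$, let $C$ be a maximal $R$-separated set, and put
$$A=C\cup\{x:\textstyle\sum_jx_j>0\}.$$
For large $n$, we have $\mu(A)\in[1/4,3/4]$.

Let $E=\{x\notin C:\sum_jx_j\le-\sqrt n\}$. By the central limit theorem, at least $1/8$ of the edges have both ends in $E$. At $x\in E$, the expected size is at most $\alpha R\le\sqrt n/8$, while every point of $A\setminus C$ is at distance at least $\sqrt n/2$. Thus $\chi(x)\le1/4$. By (5), the edge mean is at least
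$$R\big(1/16-2\alpha R/n\big)\ge R/32.$$

(2) Let $A$ be a maximal $R$-separated set. Balls of radius $R$ around it cover the cube, so $\mu(A)\ge(n+1)^{-R}$. Apply (6).

(3) By the Gilbert–Varshamov bound, for large $n$ there is a binary linear code $A$ with at most $n/4$ parity checks and distance at least $n/30$. The parity-check columns of the features in a subset-minimal reason are linearly independent. Otherwise, a nonempty subset summing to zero could be removed. Every such reason therefore has size at most $n/4$, and (6) applies. ∎

### Proof of Theorem 3

Item 1 is Property 1(a). Item 2 follows from Proposition 1(a) with $m=0$, since $K\le n\ln2$.

For item 3, assume $n\ge1+K$, since otherwise $W\le n$ suffices. Let $m$ be the largest integer with $n\sigma_m\ge1+K$. Then $0\le m\le\log_2n$ and $n\sigma_m<2(1+K)$.

**Step 1: a process that ignores feature $i$.** Let $Z'$ solve (1) with drift $u'$ and noise $B_{-i}$, and put $Y'=\operatorname{sgn}Z'_1$. Define
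$$\Gamma_i=\mathbb E\,W\big(\mathrm{law}(Y_{-i}\mid X),\ \mathrm{law}(Y'\mid X)\big).$$
The second law does not depend on $X_i$. Hence
$$\mathbb E\,W(\mathbf L^*(X),\mathbf L^*(X^i))\le1+2\Gamma_i.$$

By duality, there are 1-Lipschitz functions $\psi_x$, one for each $x$, with
$$\Gamma_i=\mathbb E\,\psi_X(Y_{-i})-\mathbb E\,\psi_X(Y').$$
By Proposition 1(a), replacing both outputs by their $m$-th forecasts changes this difference by $O(1+K)$.

**Step 2: two laws on one space.** Let $\omega$ denote the entire $i$-th coordinate path of $B$. Let $P$ be the law of $(\omega,X_{-i},Z_{-i})$, and let $P'$ be the law of $(\omega,X_{-i},Z')$. Write $(\omega,x,z)$ for a point of this space.

Let $\mathcal G_\ell$ be generated by $\omega$, $x$ and $z|_{[0,t_\ell]}$. The two laws agree on $\mathcal G_0$. The choice of test function $\psi=\psi_X$ is $\mathcal G_0$-measurable.

Given $(\omega,z)$, the $i$-th coordinate of (1) is an integral equation with a unique solution up to any time below 1. Thus $u_{-i}$ is an adapted function of $(\omega,z)$, and so are
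$$w_t=z_t-\int_0^tu_{s,-i}\,ds,\qquad w'_t=z_t-\int_0^tu'(s,z_s)\,ds.$$
Under $P$, the driving noise is $w$. Under $P'$, it is $w'$.

Fix $\ell$, and write $t=t_\ell$ and $\sigma=\sigma_\ell$. Given $\omega$ and $z|_{[0,t]}$, the pairs (input bit, forecast bit) are independent over $j\ne i$ under $P$. They have laws
$$Q_j=\mathrm{law}\big(\operatorname{sgn}(w_{t,j}+\sigma G_j),\ \operatorname{sgn}(z_{t,j}+\sigma G_j)\big).$$
The same holds under $P'$, with laws $Q'_j$ obtained by replacing $w$ with $w'$. Define
$$V_\ell=\int\psi\ d\bigotimes_jQ_j(\cdot\mid x_j),\qquad V'_\ell=\int\psi\ d\bigot imes_jQ'_j(\cdot\mid x_j),$$
where each product is over the conditional laws of the forecast bits given the input bits. These are the conditional expectations of $\psi$ at the $\ell$-th forecast, given $\mathcal G_\ell$, under $P$ and $P'$ respectively. They satisfy $V_0=V'_0=\psi(x)$. It remains to bound the terms in Proposition 3.

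**Step 3: Hellinger distance.** Let
$$h_\ell=\mathbb E_P\sum_jh(w_{t,j}/\sigma,\ w'_{t,j}/\sigma)^2.$$
By Property 3,
$$h_\ell\lesssim\sum_j\mathbb E_P\frac{\big(\int_0^t\Delta_{s,j}\,ds\big)^2}{\sigma^2+w_{t,j}^2}.$$

For $s\le t$, we claim that
$$\mathbb E_P\big[(\sigma^2+w_{t,j}^2)^{-1}\ \big|\ \omega,\,z|_{[0,s]}\big]\lesssim\frac1{\sigma\sigma_s}.\tag{7}$$
If $\sigma_s\le2\sigma$, bound the integrand by $\sigma^{-2}$. Otherwise $w_{t,j}$ is conditionally Gaussian with variance $\sigma_s^2-\sigma^2$. Its density is then $O(1/\sigma_s)$, and $\int(\sigma^2+r^2)^{-1}dr=\pi/\sigma$. This proves (7).

By Cauchy–Schwarz,
$$\Big(\int_0^t\Delta_{s,j}\,ds\Big)^2\le\int_0^t\sigma_s^{-2}ds\ \int_0^t\sigma_s^2\Delta_{s,j}^2\,ds,$$
and the first factor equals $2\ell\ln2$. Applying (7) inside the second integral gives
$$h_\ell\lesssim m\eta_i/\sigma_\ell.\tag{8}$$

Under $P'$, the path $z|_{[0,t]}$ is independent of $\omega$ and has Wiener density $F'(t,z_t)$. Apply Property 1(d) under $P$, conditionally on $\omega$. The relative entropy of $P$ with respect to $P'$ on $(\omega,z|_{[0,t]})$ is then at most
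$$\tfrac12\mathbb E\int_0^t|u_{s,-i}|^2ds-\mathbb E\ln F'(t,Z_{t,-i})=\tfrac12\delta_i(t),$$
where the equality is (4). Together with (3) and (8), this yields
$$H_\ell^2\lesssim m\eta_i/\sigma_\ell.\tag{9}$$

**Step 4: the difference between $V_\ell$ and $V'_\ell$.** Using the same $G_j$ in both laws shows that
$$\mathrm{TV}(Q_j,Q'_j)\le|\Phi(w_{t,j}/\sigma)-\Phi(w'_{t,j}/\sigma)|.$$
The distance between their conditional laws given $x_j$, averaged under $Q_j$, is at most twice this amount.

Since $\psi$ is 1-Lipschitz, these errors add over $j$. Now use Property 3, Cauchy–Schwarz, the bound $\mathbb E_P\Phi(-|w_{t,j}|/\sigma)\le\sigma/2$, and (8). We obtain
$$\mathbb E_P|V_\ell-V'_\ell|\lesssim\sqrt{n\sigma_\ell h_\ell}+h_\ell\lesssim\sqrt{nm\eta_i}+m\eta_i/\sigma_\ell.\tag{10}$$

**Step 5: increments.** We have
$$V_\ell-V_{\ell-1}=\mathbb E_P\big[\psi(Y^{(\ell)}_{-i})-\psi(Y^{(\ell-1)}_{-i})\,\big|\,\mathcal G_\ell\big]+\mathbb E_P\big[\psi(Y^{(\ell-1)}_{-i})-V_{\ell-1}\,\big|\,\mathcal G_\ell\big].$$
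By Proposition 1(b), the first term has squared $L^2$ norm $O(n\sigma_\ell(1+K))$.

Given $\mathcal G_{\ell-1}$, the bits of $Y^{(\ell-1)}_{-i}$ are independent. By the Efron–Stein inequality, the squared norm of the second term is at most the sum of their expected conditional variances, viewing the bits as $0/1$ variables. Dropping the conditioning on $x$ can only increase these expectations. The sum is therefore at most $\mathbb EN_{\ell-1}\lesssim n\sigma_\ell$.

The same reasoning applies under $P'$, with $g'$ in place of $g$. Hence
$$\|V_\ell-V_{\ell-1}\|_{L^2(P)}+\|V'_\ell-V'_{\ell-1}\|_{L^2(P')}\lesssim\sqrt{n\sigma_\ell(1+K)}.\tag{11}$$

**Step 6: summation.** Insert (9)–(11) into Proposition 3. The factors $\sigma_\ell$ in (9) and (11) cancel, and Step 1 gives
$$\Gamma_i\lesssim1+K+m^{3/2}\sqrt{n\eta_i(1+K)}+m\eta_i/\sigma_m.$$
By Proposition 2,
$$\frac1n\sum_i\sqrt{n\eta_i}\le\sqrt{\pi K},\qquad \frac1n\sum_i\frac{\eta_i}{\sigma_m}\le\frac{\pi K}{n\sigma_m}\le\pi.$$
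Thus $\frac1n\sum_i\Gamma_i\lesssim(1+K)(1+m)^{3/2}$, which proves item 3. ∎

### Proof of Theorem 4

First take uniform Boolean features. The sampling explainer always returns a member of $A$, which gives the first three axioms. Its expected number of calls is at most $M^2/(p\varepsilon)+1+1/p$, and each call needs polynomially many other operations.

Let $\hat Y$ be its output. We show that
$$\mathrm{TV}\big(\mathrm{law}(X,\hat Y),\ \mathrm{law}(X,Y)\big)\lesssim\varepsilon,\tag{12}$$
where $Y$ is the output of $\mathbf L^*$.

Ignore the call limit for now. Let $\xi$ collect the Gaussian draws of step 2, using an independent infinite list for each $k$. The estimate $\hat u$ is a piecewise constant adapted function of $\xi$ and the path. The algorithm computes, at the grid times, the solution of $\hat Z=B+\int\hat u$.

Evaluate this estimate along the ideal path $Z$, and put
$$\delta=\mathbb E\int_0^T|u_s-\hat u_s|^2ds.$$
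By Property 2(a), $\mathbb E|Z_1-Z_t|^2=n\sigma_t^2$. Property 1(c) therefore gives $\mathbb E|u_T|^2\le n/\tau^2$. Since $u$ is a martingale, the error from freezing it at the grid times telescopes:
$$\sum_k\int_{s_k}^{s_{k+1}}\mathbb E|u_s-u_{s_k}|^2ds\le\frac1M\,\mathbb E|u_T|^2\le\frac n{M\tau^2}.$$

At time $s_k$, an accepted Gaussian vector has the conditional law of $(Z_1-Z_{s_k})/\sigma_{s_k}$. The estimate is thus unbiased, with mean squared error at most $n/(M\tau^2)$. Altogether,
$$\delta\le\frac{4n}{M\tau^2}\le4\varepsilon^2\tau^2.$$

Given $\xi$, the law of $\hat Z$ on $[0,T]$ has Wiener density $\exp(\int\hat u\cdot dz-\frac12\int|\hat u|^2ds)$. By Property 1(a,b), the relative entropy of $(\xi,Z)$ with respect to $(\xi,\hat Z)$ on this interval equals $\delta/2$.

In both models, the bits of $X$ are independent given $\xi$ and the path. Their parameters are $\Phi(\cdot/\tau)$, evaluated at the respective driving noises at time $T$. Along the same path, these noises differ by $\int_0^T(u-\hat u)\,ds$. Property 3 and (3) show that the joint laws of $(\xi,X,\text{path})$ are within total variation $O(\sqrt\delta/\tau)=O(\varepsilon)$.

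It remains to apply the output rule to the ideal path. By Property 2(a),
$$\Pr(\operatorname{sgn}Z_T\ne Y)\le n\tau/2=\varepsilon/2.$$
Each accepted sample takes $1/(\mu(A)F)$ expected calls, and $\mathbb E[1/F(t,Z_t)]=1$. The expected number of calls in step 2 is therefore $M^2/\mu(A)\le M^2/p$. By Markov's inequality, the limit is exceeded with probability at most $\varepsilon$. This proves (12).

Now run the algorithm with accuracy a sufficiently small constant multiple of $\min(\varepsilon,1/n)$. Item 1 of Theorem 3 and (12) give $\varepsilon$-Plausibility. Both input marginals are uniform and all distances are at most $n$. Hence (12) changes the bounds in items 2 and 3 by $O(1)$. This proves the case $b=1$.

For general $b$, write each feature as a function of $b$ uniform bits. Apply the Boolean result to the induced classifier on $nb$ bits, using a uniformly random encoding of the input. The target set has the same probability, its conditional distribution decodes to $\mu(\cdot\mid A)$, and decoding does not increase distances. Validity, Plausibility and Sparsity follow.

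Finally, resampling feature $i$ can be coupled with resampling its $b$ bits one at a time. By joint convexity of $W$ and the triangle inequality, its expected effect is at most the sum of their expected effects. Averaging over features multiplies the Boolean robustness bound by at most $b$. ∎
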